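\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\Large\bf Linear-quadratic Stochastic Stackelberg Differential Games with Affine Constraints on Both Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
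\maketitle

\begin{center}
\begin{minipage}{5.8in}
\noindent{\bf Abstract.} We study non-zero-sum linear-quadratic stochastic Stackelberg games in which both players obey finitely many affine constraints in expectation. The coefficients are bounded and random, the weights may be indefinite, and the controls enter only the drift. Constraints on the follower can make the leader's problem nonconvex and create a duality gap. Assuming that the follower's cost is uniformly convex and that an admissible pair exists, we classify the game by the sign of a number $\kappa_2$ which does not depend on the constraints. If $\kappa_2<0$, the leader's value is $-\infty$. If $\kappa_2>0$, an equilibrium exists exactly when the value is finite, and the equilibria are exactly the feedback pairs generated by the solutions of an explicit finite-dimensional quadratic program with complementarity constraints. If $\kappa_2=0$ and the value is finite, an equilibrium exists exactly when the regularized feedback equilibria stay bounded. Neither a Slater condition nor the solvability of a Riccati equation is assumed. When the leader's weights are definite, existence extends to infinitely many constraints, provided that those of the follower satisfy a compactness and strict feasibility condition.
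\end{minipage}
\end{center}

\section{Introduction}

We write $\ip{\cdot}{\cdot}$ for all inner products, $|\cdot|$ for Euclidean norms of vectors and matrices, and $\mathcal S^n$ for the symmetric $n\times n$ matrices. Fix $0\le s<T$ and a one-dimensional Brownian motion $W$ with augmented natural filtration $\{\F_t\}$. The state of the game solves the stochastic differential equation (SDE)
\begin{equation}\label{state}
dX=(AX+B_1u_1+B_2u_2)\,dt+CX\,dW,\qquad X(s)=\xi\in\R^n.
\end{equation}
The follower (he) chooses $u_1$ and the leader (she) chooses $u_2$, both with values in $\R^m$. The matrix processes $A,B_1,B_2,C$ are bounded and progressively measurable. Three kinds of spaces occur.
\begin{itemize}
\item $\mathcal L^2_{\F_t}$ consists of the square integrable $\F_t$-measurable random variables.
\item $\mathcal L^2_{\F}$ consists of the progressively measurable processes with $\E\int|f|^2dt<\infty$.
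\item $H_t$ is the space $\mathcal L^2_\F$ of $\R^m$-valued processes on $[t,T]$, with norm $\|\cdot\|$. We put $H=H_s$.
\end{itemize}
The letter $K$ denotes a constant which may change from line to line.

Yong \cite{Yong} gave a general treatment of the linear-quadratic stochastic Stackelberg differential game (LQ-SSDG). He represented the open-loop equilibrium as a feedback of an enlarged state, provided that certain stochastic Riccati equations (SREs) are solvable. Bensoussan et al.\ \cite{BCS} solved an SRE for the leader under structural assumptions, and Sun et al.\ \cite{SWW} treated the zero-sum case. Several kinds of constraints have been added since. Zhang and Zhang \cite{ZZ} derived maximum principles under pointwise convex control constraints. Feng et al.\ \cite{FHH} constrained the leader's terminal decision in a backward game. Yang et al.\ \cite{YXW} used multipliers for consistency equalities in a mean-field game, where the follower's response remains affine.

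Our starting point is the work of Gou, Huang, Long and Kang \cite{GHLK}, who imposed finitely many affine constraints on the leader. Their main result \cite[Theorem 4.5]{GHLK} says that a Karush--Kuhn--Tucker (KKT) system is sufficient for a feedback equilibrium. It has four hypotheses: uniform convexity for the follower, uniform convexity for the leader, solvability of the leader's SRE, and a Slater condition. They leave open the uniqueness of the equilibrium and the positive definiteness of the matrix $S_0$ of their dual problem.

The follower in \cite{GHLK} is unconstrained, so he cannot be given a budget or a target. The next example shows that the duality argument of \cite{GHLK} depends on this restriction.

\begin{example}\label{ex:main}
Let $n=m=k$, $[s,T]=[0,1]$ and
\[
dX=(2u_1-u_2)\,dt,\qquad X(0)=(-2,\dots,-2)^\top.
\]
The follower minimizes $J_1=\|u_1\|^2$ subject to the $k$ componentwise constraints $\E\int_0^1(u_2-u_1)dt\le0$. The leader minimizes $J_2=\|u_2\|^2+\E|X(1)|^2$. Put $v=\E\int_0^1u_2dt$. The best response is the constant $v^+$, and Jensen's inequality gives
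\[
J_2\ge\sum_{i=1}^k\big[v_i^2+(|v_i|-2)^2\big]=2k+2\sum_{i=1}^k(|v_i|-1)^2,
\]
with equality exactly when $u_2\equiv v$. So there are $2^k$ equilibria, one for each $v\in\{-1,1\}^k$.

Now take $k=1$ and give the leader the constraint $v=0$. Her value becomes $4$, whereas $\inf_{u_2}(J_2+2\lambda v)\le2$ for every multiplier $\lambda$.
\end{example}

For a constrained follower, the closest work known to us is that of Ghosh and Reddy \cite{GR} on deterministic difference games. They obtain a complementarity program whose unknowns include the leader's whole control sequence, and they note that this reformulation does not by itself give existence. For existence theory in deterministic bilevel optimal control, see \cite{MW}.

In this paper we treat the continuous-time stochastic game with affine constraints on both players. In comparison with \cite{GHLK}, we obtain the following, always assuming that the follower's cost is uniformly convex and that an admissible pair exists.
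\begin{itemize}
\item The main result, Theorem \ref{main}, gives necessary and sufficient conditions for existence with $l$ constraints divided between the players. The other three hypotheses of \cite{GHLK} are not assumed. If the leader's convexity hypothesis holds, then all equilibria have feedback form and are described by a program in $2l$ real variables.
\item In the model of \cite{GHLK}, strong duality needs no further assumption. Under the leader's convexity hypothesis the equilibrium is unique, and $S_0$ is positive definite exactly when the constraints are linearly independent as functionals of $u_2$ (Corollary \ref{cor:free}).
\item For definite leader weights, Theorem \ref{infinite} allows arbitrary closed convex constraints on the leader and a relatively compact, strictly feasible family of affine constraints on the follower. An equilibrium is then obtained as a strong limit of feedback equilibria. Compactness cannot be omitted.
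\end{itemize}

Several tools are borrowed. The enlarged state comes from \cite{Yong}, and the backward equation carrying the multipliers extends the one in \cite{GHLK}. Replacing the lower problem by its KKT system, splitting by active sets and applying the Frank--Wolfe theorem is standard in finite dimensions \cite{LPR}. Bounding a Riccati solution through a value function follows \cite{SXY}, and the regularization criterion is modelled on \cite{SLY}.

Section 2 states the problem and proves two lemmas. Sections 3 and 4 treat the follower and the leader. Section 5 contains examples, and Section 6 concludes.

\section{Preliminaries}

Let $\alpha\in\mathcal L^2_\F$ and $\delta\in\mathcal L^2_{\F_T}$ take values in $\R^{n\times l}$, and let $\beta,\gamma\in\mathcal L^2_\F$ take values in $\R^{m\times l}$. For $u_1,u_2\in H$ and $j=1,2$, define
\begin{align*}
\rho(u_1,u_2)&=\E\Big[\int_s^T(\alpha^\top X+\beta^\top u_1+\gamma^\top u_2)\,dt+\delta^\top X(T)\Big]\in\R^l,\\
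J_j(u_1,u_2)&=\E\Big[\int_s^T\big(\ip{D_jX}{X}+\ip{E_ju_j}{u_j}\big)dt+\ip{G_jX(T)}{X(T)}\Big].
\end{align*}
The weights are bounded and symmetric, $D_j$ and $E_j$ are progressively measurable, and $G_j$ is $\F_T$-measurable.

Split $\{1,\dots,l\}$ into the follower's indices $\N_1$ and the leader's indices $\N_2$. Let $\I$ be the set of indices of inequality constraints, and let $k$ be the number of elements of $\N_1\cap\I$. Given $a\in\R^l$, put
\begin{align*}
\K_j&=\{y\in\R^l:\ y_i\le a_i\ (i\in\N_j\cap\I),\ \ y_i=a_i\ (i\in\N_j\setminus\I)\},\\
\Lambda_j&=\{\mu\in\R^l:\ \mu_i\ge0\ (i\in\N_j\cap\I),\ \ \mu_i=0\ (i\notin\N_j)\}.
\end{align*}
Since $\rho$ is continuous and affine, there are $f_i,g_i\in H$ and $e_i\in\R$ such that
\begin{equation}\label{riesz}
\rho_i(u_1,u_2)-a_i=\ip{f_i}{u_1}+\ip{g_i}{u_2}-e_i.
\end{equation}

\begin{defn}
A \emph{best response} to $u_2\in H$ is a minimizer of $J_1(\cdot,u_2)$ subject to $\rho(\cdot,u_2)\in\K_1$. A pair $(u_1,u_2)$ is \emph{admissible} if $u_1$ is a best response to $u_2$ and $\rho(u_1,u_2)\in\K_2$. The set of admissible pairs is denoted by $\A$.
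\end{defn}

\begin{prob}\label{game}
Find the pairs in $\A$ which attain the leader's value $V=\inf_{\A}J_2$. They are called \emph{Stackelberg equilibria}.
\end{prob}

\begin{remark}
The model of \cite{GHLK} is the case $\N_1=\emptyset$. As in \cite{GHLK,Yong}, a feedback equilibrium means an equilibrium of Problem \ref{game} expressed as a function of an enlarged state.
\end{remark}

We use the $L^2$ theory of Lipschitz SDEs and backward SDEs (BSDEs) \cite[Chapters 3--4]{Zhang}. In its estimates, an inhomogeneous drift $f$ enters through $\E(\int|f|dt)^2$, and the constants are uniform in the initial time. Suppose that a process $p$ with $\E\sup|p|^2<\infty$ satisfies a linear BSDE with bounded coefficients and square integrable data. Then its martingale integrand lies in $\mathcal L^2_\F$, by It\^o's formula for $|p|^2$ and stopping. The stochastic integrals in the duality computations below therefore have mean zero.

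The first lemma is classical. It explains why no Slater condition will be needed.

\begin{lem}\label{mult}
Let $f:H\to\R$ be convex, let $\sigma:H\to\R^l$ be affine, and let $j\in\{1,2\}$. If $v=\inf\{f(u):\sigma(u)\in\K_j\}$ is finite, then
\[
v=\inf_{u\in H}\big[f(u)+2\ip{\mu}{\sigma(u)-a}\big]\quad\text{for some }\mu\in\Lambda_j.
\]
Hence a feasible $u$ is optimal if and only if it minimizes $f+2\ip\mu\sigma$ on $H$ for some $\mu\in\Lambda_j$ with $\ip{\mu}{\sigma(u)-a}=0$.
\end{lem}

\begin{proof}
On the affine set $\sigma(H)$, the function $f_0(y)=\inf\{f(u):\sigma(u)=y\}$ is convex and less than $+\infty$. It is finite at a feasible point $y_0$. As $y_0$ is the midpoint of $y$ and $2y_0-y$, it is finite at every $y\in\sigma(H)$.

By \cite[Theorem 28.2]{Rock}, a finite-dimensional convex program with affine constraints has a Kuhn--Tucker vector if its value is finite and some feasible point lies in the relative interior of the domain. Applied to $f_0$, this gives $\mu$. The last assertion follows because $\ip{\mu}{y-a}\le0$ for $\mu\in\Lambda_j$ and $y\in\K_j$.
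\end{proof}

The second variations of both players have the following form. Let $(A_0,B_0,F_0,N_0,D,E,G)$ be bounded coefficients, measurable as above, with $D,E,G$ symmetric. For $t\in[s,T)$ and $u\in H_t$, solve first the backward and then the forward equation in
\begin{equation}\label{var}
\begin{cases}
dx=(A_0x-F_0y+B_0u)\,dr+Cx\,dW,&x(t)=0,\\
dy=-(A_0^\top y+C^\top\tilde y+N_0u)\,dr+\tilde y\,dW,&y(T)=0.
\end{cases}
\end{equation}
Then set
\begin{equation}\label{form}
q^t(u)=\E\Big[\int_t^T\big(\ip{Dx}{x}+\ip{Eu}{u}\big)dr+\ip{Gx(T)}{x(T)}\Big],\qquad
\kappa=\inf_{u\in H,\ \|u\|=1}q^s(u).
\end{equation}
Part (a) of the next lemma says that finitely many linear constraints cannot improve the convexity of such a form. This is false for deterministic controls; see Example \ref{ex:sign}.

\begin{lem}\label{coin}
\begin{itemize}
\item[\rm(a)] If $H'\subset H$ is a closed subspace of finite codimension, then the infimum of $q^s$ over the unit sphere of $H'$ equals $\kappa$.
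\item[\rm(b)] $q^t(u)\ge\kappa\|u\|^2$ for all $t\in[s,T)$ and $u\in H_t$.
\item[\rm(c)] $E\ge\kappa I_m$ almost everywhere on $[s,T]\times\Omega$.
\end{itemize}
\end{lem}

\begin{proof}
We use a short Brownian increment as a coin, which is a familiar way to randomize. Fix $u\in H_t$, with solution $(x,y,\tilde y)$ of \eqref{var}. For small $h>0$ put
\[
\eta_h=\operatorname{sign}\big(W(t+h)-W(t)\big),\qquad u_h=\eta_h\mathbf 1_{(t+h,T]}u\in H.
\]
Let $(x_h,y_h,\tilde y_h)$ solve \eqref{var} on $[s,T]$ with control $u_h$. These solutions are bounded in the usual norms, uniformly in $h$. By uniqueness, $y_h=\eta_hy$ on $[t+h,T]$. Since $\E[\eta_h|\F_t]=0$,
\[
y_h(t)=\E\Big[\eta_h\big(y(t+h)-y(t)\big)+\int_t^{t+h}(A_0^\top y_h+C^\top\tilde y_h)\,dr\,\Big|\,\F_t\Big]\to0\quad\text{in }L^2.
\]
The equation for $y_h$ is homogeneous on $[s,t]$. It follows that $\E\int_s^{t+h}|y_h|^2dr\to0$, and then $\E\sup_{[s,t+h]}|x_h|^2\to0$. On $[t+h,T]$, the difference $x_h-\eta_hx$ solves a homogeneous linear SDE whose initial value tends to $0$ in $L^2$. As $\eta_h^2=1$, we conclude that
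\begin{equation}\label{limits}
q^s(u_h)\to q^t(u),\qquad\|u_h\|\to\|u\|.
\end{equation}
This proves (b).

For (a), take $t=s$. Given $v\in H$, the variable $\zeta=\int_s^T\ip uv\,dr$ is integrable. By right continuity of the filtration,
\[
\ip{u_h}{v}=\E\big[\eta_h\big(\E[\zeta|\F_{s+h}]-\E[\zeta|\F_s]\big)\big]+o(1)\to0.
\]
Thus $u_h\to0$ weakly, and its component in the finite-dimensional space $(H')^\perp$ tends to $0$ strongly. So \eqref{limits} also holds for the projection of $u_h$ onto $H'$, which proves (a).

If $u\in H$ is supported in a time interval of length at most $h$, then $\E\sup|x|^2\le Kh\|u\|^2$. Hence $\ip{Eu}{u}\ge(\kappa-Kh)\|u\|^2$. Sum this inequality over a partition of $[s,T]$ and let $h\to0$. We get $\ip{Eu}u\ge\kappa\|u\|^2$ for all $u\in H$, which is (c).
\end{proof}

\section{LQ-SSDG for the Follower}

Let $q_1^t$ and $\kappa_1$ be given by \eqref{form} for the coefficients $(A,B_1,0,0,D_1,E_1,G_1)$. Then $q_1^s$ is the quadratic part of $J_1(\cdot,u_2)$. Our standing hypothesis is the first one of \cite{GHLK}.

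\medskip\noindent$(\mathbf{H1})$\quad$\kappa_1>0$.

\begin{remark}
By Lemma \ref{coin}(a), it is equivalent to require uniform convexity only in the directions orthogonal to all the $f_i$. The same lemma shows that no best response exists if $\kappa_1<0$.
\end{remark}

Under $(\mathbf{H1})$, the inverse $E_1^{-1}$ exists and is bounded by Lemma \ref{coin}(c). Put $S_1=B_1E_1^{-1}B_1^\top$. By \cite[Theorem 6.3]{SXY}, as used in \cite{GHLK}, $(\mathbf{H1})$ implies that the SRE
\begin{equation}\label{sre1}
\begin{cases}
d\phi_1=-\big[A^\top\phi_1+\phi_1A+C^\top\tilde\phi_1+\tilde\phi_1C+C^\top\phi_1C-\phi_1S_1\phi_1+D_1\big]dt+\tilde\phi_1dW,\\
\phi_1(T)=G_1
\end{cases}
\end{equation}
has a unique $\mathcal S^n$-valued solution with $\phi_1$ bounded and $\tilde\phi_1\in\mathcal L^2_\F$. Set
\[
\hat A=A-S_1\phi_1,\qquad\hat\beta=B_1E_1^{-1}\beta,\qquad\hat\alpha=\alpha-\phi_1\hat\beta.
\]
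For $(u_2,\mu)\in H\times\R^l$, the system
\begin{equation}\label{resp}
\begin{cases}
dX=(\hat AX-S_1\psi+B_2u_2-\hat\beta\mu)\,dt+CX\,dW,&X(s)=\xi,\\
d\psi=-(\hat A^\top\psi+C^\top\tilde\psi+\phi_1B_2u_2+\hat\alpha\mu)\,dt+\tilde\psi\,dW,&\psi(T)=\delta\mu
\end{cases}
\end{equation}
has a unique solution. It defines a continuous affine map $\Rs:H\times\R^l\to H$ by
\[
\Rs(u_2,\mu)=-E_1^{-1}\big[B_1^\top(\phi_1X+\psi)+\beta\mu\big].
\]

\begin{thm}\label{follower}
Assume $(\mathbf{H1})$. If the follower's constraints can be met for a given $u_2$, then he has exactly one best response. A control $u_1$ is the best response to $u_2$ if and only if, for some $\mu\in\Lambda_1$,
\begin{equation}\label{kkt1}
u_1=\Rs(u_2,\mu),\qquad\rho(u_1,u_2)\in\K_1,\qquad\ip{\mu}{\rho(u_1,u_2)-a}=0.
\end{equation}
\end{thm}

\begin{proof}
The first assertion holds because $J_1(\cdot,u_2)$ is continuous and strongly convex, and the feasible set is closed and convex.

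Fix $\mu\in\R^l$ and let $u_1=\Rs(u_2,\mu)$. The process $X$ in \eqref{resp} then solves \eqref{state}. By It\^o's formula, $p_1=\phi_1X+\psi$ satisfies
\[
dp_1=-(A^\top p_1+C^\top\tilde p_1+D_1X+\alpha\mu)\,dt+\tilde p_1dW,\qquad p_1(T)=G_1X(T)+\delta\mu,
\]
where $\tilde p_1=(\tilde\phi_1+\phi_1C)X+\tilde\psi$. Replace $u_1$ by $u_1+v$, and let $x$ be the resulting change of the state. It\^o's formula for $\ip{p_1}{x}$ shows that $J_1+2\ip\mu\rho$ changes by
\[
q_1^s(v)+2\ip{E_1u_1+B_1^\top p_1+\beta\mu}{v}=q_1^s(v).
\]
So $\Rs(u_2,\mu)$ is the unique minimizer of $J_1(\cdot,u_2)+2\ip{\mu}{\rho(\cdot,u_2)}$. Lemma \ref{mult} finishes the proof.
\end{proof}

The graph of the best response need not be convex, but it has the following structure.

\begin{prop}\label{pieces}
Assume $(\mathbf{H1})$, and let $\mathcal G$ be the set of pairs $(u_1,u_2)$ in which $u_1$ is the best response to $u_2$. Each of $\mathcal G$ and $\A$ is a union of at most $2^k$ closed convex sets, and hence is weakly closed. Moreover, $\|u_1\|\le K(1+\|u_2\|)$ on $\mathcal G$.
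\end{prop}

\begin{proof}
For each set $I$ with $\N_1\setminus\I\subset I\subset\N_1$, let $\mathcal G_I$ consist of the pairs at which
\[
\rho\in\K_1,\qquad\rho_i=a_i\ (i\in I),\qquad-\nabla_{u_1}J_1\in\Big\{2\sum_{i\in I}\mu_if_i:\mu\in\Lambda_1\Big\}.
\]
The last set is a finitely generated cone, so it is closed. Thus $\mathcal G_I$ is closed and convex. By Lemma \ref{mult}, $\mathcal G$ is the union of these $2^k$ sets. Intersecting with $\{\rho\in\K_2\}$ gives $\A$.

Let $(u_1,u_2)\in\mathcal G_I$ and $\sigma=1+\|u_2\|$. Then $u_1$ minimizes $J_1(\cdot,u_2)$ on the affine set
\[
\{v\in H:\ip{f_i}{v}=e_i-\ip{g_i}{u_2}\text{ for }i\in I\}.
\]
An operator of finite rank has a bounded right inverse on its range, so this set contains some $v$ with $\|v\|\le K\sigma$. Therefore
\begin{equation}\label{growth}
\kappa_1\|u_1\|^2-K\sigma\|u_1\|-K\sigma^2\le J_1(u_1,u_2)\le J_1(v,u_2)\le K\sigma^2,
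\end{equation}
which gives $\|u_1\|\le K\sigma$.
\end{proof}

\section{LQ-SSDG for the Leader}

Throughout this section $(\mathbf{H1})$ holds. By Theorem \ref{follower}, the leader may regard the follower's multiplier as a second decision variable. Put
\[
\hat J(u,\mu)=J_2(\Rs(u,\mu),u),\qquad\hat\rho(u,\mu)=\rho(\Rs(u,\mu),u).
\]
In terms of the solution of \eqref{resp} with $u_2=u$,
\begin{equation}\label{rhohat}
\hat\rho(u,\mu)=\E\Big[\int_s^T\big(\hat\alpha^\top X-\hat\beta^\top\psi+\gamma^\top u-\beta^\top E_1^{-1}\beta\mu\big)dt+\delta^\top X(T)\Big].
\end{equation}
Let $q_2^t$ and $\kappa_2$ be given by \eqref{form} for the coefficients $(\hat A,B_2,S_1,\phi_1B_2,D_2,E_2,G_2)$. They depend neither on the constraints nor on $\xi$. By linearity of \eqref{resp},
\begin{equation}\label{operator}
\hat J(u,\mu)=\ip{Mu}{u}+2\ip{\ell(\mu)}{u}+\hat J(0,\mu),\qquad\hat\rho(u,\mu)=Lu+\hat\rho(0,\mu).
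\end{equation}
Here $M$ is the bounded self-adjoint operator of the form $q_2^s$, the map $\ell:\R^l\to H$ is affine, and $L:H\to\R^l$ is bounded and linear. The uniform convexity hypothesis of \cite{GHLK} for the leader is the following.

\medskip\noindent$(\mathbf{H2})$\quad$\kappa_2>0$.\medskip

We first construct feedback pairs under $(\mathbf{H2})$. By Lemma \ref{coin}(c), the inverse $E_2^{-1}$ then exists and is bounded. Put $S_2=B_2E_2^{-1}B_2^\top$, $\hat\gamma=B_2E_2^{-1}\gamma$, and
\begin{gather*}
\bar A=\begin{bmatrix}\hat A&-S_2\phi_1\\0&\hat A\end{bmatrix},\qquad
\bar F=\begin{bmatrix}S_2&S_1\\S_1&0\end{bmatrix},\qquad
\bar D=\begin{bmatrix}D_2&0\\0&-\phi_1S_2\phi_1\end{bmatrix},\\
\bar b=-\begin{bmatrix}\hat\gamma&\hat\beta\\\hat\beta&0\end{bmatrix},\qquad
\bar c=\begin{bmatrix}\hat\alpha&0\\-\phi_1\hat\gamma&\hat\alpha\end{bmatrix},\qquad
\bar R=\begin{bmatrix}\gamma^\top E_2^{-1}\gamma&\beta^\top E_1^{-1}\beta\\\beta^\top E_1^{-1}\beta&0\end{bmatrix},\\
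\bar C=\operatorname{diag}(C,C),\qquad\bar G=\operatorname{diag}(G_2,0),\qquad\bar\delta=\operatorname{diag}(\delta,\delta).
\end{gather*}
The leader's SRE is
\begin{equation}\label{sre2}
\begin{cases}
d\phi_2=-\big[\bar A^\top\phi_2+\phi_2\bar A+\bar C^\top\tilde\phi_2+\tilde\phi_2\bar C+\bar C^\top\phi_2\bar C-\phi_2\bar F\phi_2+\bar D\big]dt+\tilde\phi_2dW,\\
\phi_2(T)=\bar G.
\end{cases}
\end{equation}
By a solution we mean an $\mathcal S^{2n}$-valued pair with $\phi_2$ bounded and continuous and $\tilde\phi_2\in\mathcal L^2_\F$.

Suppose that a solution is given on $[t,T]$. Let the $\R^{2n\times2l}$-valued pair $(\Psi,\tilde\Psi)$ solve the linear BSDE
\begin{equation}\label{Psi}
d\Psi=-\big[(\bar A-\bar F\phi_2)^\top\Psi+\bar C^\top\tilde\Psi+\phi_2\bar b+\bar c\big]dr+\tilde\Psi\,dW,\qquad\Psi(T)=\bar\delta,
\end{equation}
and put
\[
\Gamma(t)=\E\int_t^T\big(\Psi^\top\bar b+\bar b^\top\Psi-\Psi^\top\bar F\Psi-\bar R\big)dr\in\mathcal S^{2l}.
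\]
For $\theta=(\lambda,\mu)\in\R^{2l}$ and an $\R^{2n}$-valued $\zeta=(\zeta_1,\zeta_2)\in\mathcal L^2_{\F_t}$, define the enlarged state $Z=(X,Y)$ by
\begin{equation}\label{Z}
dZ=\big[(\bar A-\bar F\phi_2)Z+(\bar b-\bar F\Psi)\theta\big]dr+\bar CZ\,dW,\qquad Z(t)=\zeta.
\end{equation}
With $P=(p,\psi)=\phi_2Z+\Psi\theta$, the \emph{feedback pair} generated by $\theta$ is
\begin{equation}\label{feedback}
u_1^\theta=-E_1^{-1}\big[B_1^\top(\phi_1X+\psi)+\beta\mu\big],\qquad
u_2^\theta=-E_2^{-1}\big[B_2^\top(p+\phi_1Y)+\gamma\lambda\big].
\end{equation}
Both controls are affine in $Z$, with gains that do not depend on the constraints.

In the next lemma, $\hat J^t$ and $\hat\rho^t$ denote $\hat J$ and $\hat\rho$ with $(s,\xi)$ replaced by $(t,\zeta_1)$. We write $\psi^u$ for the backward component of \eqref{resp} with $u_2=u$.

\begin{lem}\label{verify}
Assume $(\mathbf{H1})$--$(\mathbf{H2})$, and suppose that \eqref{sre2} has a solution on $[t,T]$. Then the components $(X,\psi)$ of $Z$ and $P$ solve \eqref{resp} on $[t,T]$, with $u_2=u_2^\theta$ and $X(t)=\zeta_1$. The control $u_2^\theta$ is the unique minimizer on $H_t$ of
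\[
\Phi(u)=\hat J^t(u,\mu)+2\ip{\lambda}{\hat\rho^t(u,\mu)}+2\E\ip{\zeta_2}{\psi^u(t)},
\]
and
\begin{equation}\label{value}
\min\Phi=\E\ip{\phi_2(t)\zeta+2\Psi(t)\theta}{\zeta}+\ip{\Gamma(t)\theta}{\theta}.
\end{equation}
\end{lem}

\begin{proof}
Put $\tilde P=(\tilde p,\tilde\psi)=(\tilde\phi_2+\phi_2\bar C)Z+\tilde\Psi\theta$. From \eqref{sre2}--\eqref{Z} and It\^o's formula,
\begin{align*}
dZ&=(\bar AZ-\bar FP+\bar b\theta)\,dr+\bar CZ\,dW,\\
dP&=-(\bar A^\top P+\bar C^\top\tilde P+\bar DZ+\bar c\theta)\,dr+\tilde P\,dW,\qquad P(T)=\bar GZ(T)+\bar\delta\theta.
\end{align*}
The rows for $X$ and $\psi$ are \eqref{resp} with $u_2=u_2^\theta$. The other two rows are
\begin{align*}
dY&=(\hat AY-S_1p-\hat\beta\lambda)\,dr+CY\,dW,&Y(t)&=\zeta_2,\\
dp&=-(\hat A^\top p+C^\top\tilde p+D_2X+\hat\alpha\lambda)\,dr+\tilde p\,dW,&p(T)&=G_2X(T)+\delta\lambda.
\end{align*}

Let $v\in H_t$, and let $(x,y)$ solve \eqref{var} with the leader's coefficients and control $v$. By \eqref{rhohat}, we have $\Phi(u_2^\theta+v)-\Phi(u_2^\theta)=q_2^t(v)+2\Delta$, where
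\begin{align*}
\Delta={}&\E\int_t^T\big(\ip{D_2X+\hat\alpha\lambda}{x}-\ip{\hat\beta\lambda}{y}+\ip{E_2u_2^\theta+\gamma\lambda}{v}\big)dr\\
&+\E\ip{p(T)}{x(T)}+\E\ip{\zeta_2}{y(t)}.
\end{align*}
It\^o's formula gives
\begin{align*}
\E\ip{p(T)}{x(T)}&=\E\int_t^T\big(\ip{p}{B_2v-S_1y}-\ip{D_2X+\hat\alpha\lambda}{x}\big)dr,\\
\E\ip{\zeta_2}{y(t)}&=\E\int_t^T\big(\ip{S_1p+\hat\beta\lambda}{y}+\ip{Y}{\phi_1B_2v}\big)dr.
\end{align*}
Hence $\Delta=\ip{E_2u_2^\theta+\gamma\lambda+B_2^\top(p+\phi_1Y)}{v}=0$. By Lemma \ref{coin}(b), $u_2^\theta$ is the unique minimizer.

To compute the minimum, apply It\^o's formula to $\ip Y\psi$:
\[
\E\ip{\zeta_2}{\psi(t)}=\E\Big[\ip{Y(T)}{\delta\mu}+\int_t^T\big(\ip{S_1p+\hat\beta\lambda}{\psi}+\ip{Y}{\phi_1B_2u_2^\theta+\hat\alpha\mu}\big)dr\Big].
\]
With $\chi=B_2^\top\phi_1Y+\gamma\lambda$, we also have the pointwise identity
\[
\ip{E_2u_2^\theta}{u_2^\theta}+2\ip{\chi}{u_2^\theta}=\ip{S_2p}{p}-\ip{E_2^{-1}\chi}{\chi}.
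\]
Inserting both identities in $\Phi$ yields
\[
\Phi(u_2^\theta)=\E\Big[\int_t^T\big(\ip{\bar DZ+2\bar c\theta}{Z}+\ip{\bar FP}{P}-\ip{\bar R\theta}{\theta}\big)dr+\ip{\bar GZ(T)+2\bar\delta\theta}{Z(T)}\Big].
\]
The last term is the terminal value of $\ip{P+\Psi\theta}{Z}$. This process has drift
\[
-\ip{\bar DZ+2\bar c\theta}{Z}-\ip{\bar FP}{P}+\ip{\Psi\theta}{(2\bar b-\bar F\Psi)\theta},
\]
and \eqref{value} follows.
\end{proof}

The construction requires a solution of \eqref{sre2} on the whole interval. The next auxiliary result supplies it.

\begin{prop}\label{riccati}
Under $(\mathbf{H1})$--$(\mathbf{H2})$, equation \eqref{sre2} has a unique solution on $[s,T]$.
\end{prop}

\begin{proof}
Suppose that a solution exists on $[t,T]$, and take $\theta=0$ in Lemma \ref{verify}. Then $\Phi(u)=q_2^t(u)+2\ip{\ell_\zeta}{u}+\Phi(0)$ for some $\ell_\zeta\in H_t$. The estimates for \eqref{resp} give $\|\ell_\zeta\|^2+|\Phi(0)|\le K\E|\zeta|^2$, with $K$ independent of $t$ and $\phi_2$. By \eqref{value} and Lemma \ref{coin}(b),
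\[
|\E\ip{\phi_2(t)\zeta}{\zeta}|\le K(1+\kappa_2^{-1})\E|\zeta|^2\qquad(\zeta\in\mathcal L^2_{\F_t}).
\]
Taking $\zeta=\mathbf 1_Oz$ with $O\in\F_t$ and $z\in\mathbb Q^{2n}$, we get
\begin{equation}\label{apriori}
|\phi_2(t)|\le K_0\quad\text{a.s.},
\end{equation}
where $K_0$ does not depend on $t$. We may assume that $|\bar G|\le K_0$.

Let $\pi$ be the projection of $\mathcal S^{2n}$ onto the ball of radius $K_0+1$, and replace $\phi_2\bar F\phi_2$ in \eqref{sre2} by $\pi(\phi_2)\bar F\pi(\phi_2)$. The new generator is Lipschitz and is bounded by $K(1+|\phi_2|+|\tilde\phi_2|)$. Solve the new equation backward from a time $\tau$, with a terminal value bounded by $K_0$. For a large constant $K'$, It\^o's formula shows that $e^{K'r}(1+|\phi_2(r)|^2)$ is a submartingale. Thus
\[
1+|\phi_2(r)|^2\le e^{K'(\tau-r)}(1+K_0^2).
\]
So the truncation is inactive on $[\tau-h,\tau]\cap[s,T]$, with $h>0$ independent of $\tau$.

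Start from $\tau=T$. After each step, \eqref{apriori} restores the bound $K_0$, so finitely many steps reach $s$. Any two solutions solve one Lipschitz BSDE, obtained by truncating at a larger radius, and therefore coincide.
\end{proof}

\begin{remark}
Our $Y$ and $p$ are the negatives of the corresponding processes in \cite{GHLK}. After this change, \eqref{sre2} is the equation whose solvability is assumed there, up to one sign. The lower right block of $\bar D$ is printed with a plus sign in \cite{GHLK}, whereas substituting $u_2^\theta$ in \eqref{resp} gives the minus sign used here.
\end{remark}

From now on, the feedback pairs are taken with $t=s$ and $\zeta=z_0=(\xi,0)$. Define
\[
v_0=\ip{\E[\phi_2(s)]z_0}{z_0},\qquad
\begin{bmatrix}d_1\\d_2\end{bmatrix}=\E[\Psi(s)]^\top z_0,\qquad
\Gamma(s)=\begin{bmatrix}-S_0&\Gamma_1\\\Gamma_1^\top&\Gamma_2\end{bmatrix},
\]
with blocks of size $l$, and put
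\begin{equation}\label{finite}
\tilde\rho(\theta)=d_1-S_0\lambda+\Gamma_1\mu,\qquad
\tilde J(\theta)=v_0+\ip{S_0\lambda}{\lambda}+\ip{\Gamma_2\mu}{\mu}+2\ip{d_2}{\mu}.
\end{equation}
The next proposition shows that every pair $(\Rs(u,\mu),u)$ can be replaced by a feedback pair with the same constraint values and no larger cost.

\begin{prop}\label{reduce}
Assume $(\mathbf{H1})$--$(\mathbf{H2})$.
\begin{itemize}
\item[\rm(a)] We have $S_0=LM^{-1}L^*$. For every $\theta=(\lambda,\mu)$,
\[
u_1^\theta=\Rs(u_2^\theta,\mu),\qquad\rho(u_1^\theta,u_2^\theta)=\tilde\rho(\theta),\qquad J_2(u_1^\theta,u_2^\theta)=\tilde J(\theta).
\]
\item[\rm(b)] For every $(u,\mu)\in H\times\R^l$, there is $\lambda\in\R^l$ such that $\theta=(\lambda,\mu)$ satisfies
\[
\hat\rho(u,\mu)=\tilde\rho(\theta),\qquad\hat J(u,\mu)=\tilde J(\theta)+q_2^s(u-u_2^\theta).
\]
\end{itemize}
\end{prop}

\begin{proof}
(a) Lemma \ref{verify} gives $u_1^\theta=\Rs(u_2^\theta,\mu)$. Together with \eqref{operator}, it also gives $u_2^\theta=-M^{-1}(\ell(\mu)+L^*\lambda)$ and
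\[
\min\Phi=\hat J(0,\mu)+2\ip{\lambda}{\hat\rho(0,\mu)}-\ip{M^{-1}(\ell(\mu)+L^*\lambda)}{\ell(\mu)+L^*\lambda}.
\]
The gradient of this expression in $\lambda$ is $2\hat\rho(u_2^\theta,\mu)$, and its Hessian is $-2LM^{-1}L^*$. By \eqref{value}, the same minimum equals $\tilde J(\theta)+2\ip{\lambda}{\tilde\rho(\theta)}$, whose gradient in $\lambda$ is $2\tilde\rho(\theta)$ and whose Hessian is $-2S_0$. Comparing Hessians, gradients and values proves (a).

(b) Since $M^{-1}$ is positive definite, $\ker S_0=\ker L^*$. Hence $S_0$ and $L$ have the same range in $\R^l$. Choose $\lambda$ with $S_0\lambda=L(u_2^{(0,\mu)}-u)$. Then $Lu_2^\theta=Lu$, so $\hat\rho(u,\mu)=\tilde\rho(\theta)$. It follows that
\[
\hat J(u,\mu)-\tilde J(\theta)=\Phi(u)-\Phi(u_2^\theta)=q_2^s(u-u_2^\theta).\qedhere
\]
\end{proof}

The following finite-dimensional problem takes the place of the dual problem of \cite{GHLK}. It puts no sign condition on $\lambda$.

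\begin{prob}\label{qp}
Minimize $\tilde J(\theta)$ over $\theta=(\lambda,\mu)\in\R^l\times\Lambda_1$ subject to
\[
\tilde\rho(\theta)\in\K_1\cap\K_2,\qquad\ip{\mu}{\tilde\rho(\theta)-a}=0.
\]
\end{prob}

We can now state the main result, in which $(\mathbf{H2})$ is not assumed.

\begin{thm}\label{main}
Assume $(\mathbf{H1})$ and $\A\ne\emptyset$.
\begin{itemize}
\item[\rm(i)] If $\kappa_2<0$, then $V=-\infty$ and there is no equilibrium.
\item[\rm(ii)] If $\kappa_2>0$, then $V$ is the value of Problem \ref{qp}. The Stackelberg equilibria are exactly the feedback pairs \eqref{feedback} generated by the solutions $\theta$ of Problem \ref{qp}. An equilibrium exists if and only if $V>-\infty$.
\item[\rm(iii)] Let $\kappa_2=0$ and $V>-\infty$. For each $\varepsilon>0$, the game with $E_2+\varepsilon I_m$ in place of $E_2$ has feedback equilibria; choose any one, $(u_1^\varepsilon,u_2^\varepsilon)$. The original game has an equilibrium if and only if
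\[
\liminf_{\varepsilon\to0}\|u_2^\varepsilon\|<\infty.
\]
In that case the chosen pairs are bounded. Moreover, every sequence $\varepsilon\to0$ has a subsequence along which they converge strongly to an equilibrium, and this equilibrium has the least $\|u_2\|$ among all equilibria.
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $(u_1,u_2)\in\A$ and $\mu$ as in \eqref{kkt1}. By Lemma \ref{coin}(a), there is $v\in\ker L$ with $q_2^s(v)<0$. The pairs $(\Rs(u_2+\tau v,\mu),u_2+\tau v)$, $\tau\in\R$, all give the same value of $\rho$. They are therefore admissible by Theorem \ref{follower}. Their cost is $\tau^2q_2^s(v)+O(\tau)$, which tends to $-\infty$ as $\tau\to\infty$.

(ii) Let $\theta$ be feasible for Problem \ref{qp}. By Proposition \ref{reduce}(a) and Theorem \ref{follower}, the pair $(u_1^\theta,u_2^\theta)$ is admissible and has cost $\tilde J(\theta)$.

Conversely, let $(u_1,u_2)\in\A$. Take $\mu$ from \eqref{kkt1}, and then $\lambda$ from Proposition \ref{reduce}(b). The point $\theta=(\lambda,\mu)$ is feasible, and
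\begin{equation}\label{gap}
J_2(u_1,u_2)\ge\tilde J(\theta)+\kappa_2\|u_2-u_2^\theta\|^2.
\end{equation}
So the two problems have the same value, and every solution of Problem \ref{qp} generates an equilibrium. If $(u_1,u_2)$ is an equilibrium, then \eqref{gap} forces $\tilde J(\theta)=V$ and $u_2=u_2^\theta$. Hence also $u_1=\Rs(u_2,\mu)=u_1^\theta$.

Given the other constraints, the condition $\ip{\mu}{\tilde\rho(\theta)-a}=0$ says that $\mu_i=0$ or $\tilde\rho_i(\theta)=a_i$ for each $i\in\N_1\cap\I$. The feasible set is therefore a nonempty union of at most $2^k$ polyhedra. By the Frank--Wolfe theorem \cite{FW}, a quadratic function which is bounded below on a nonempty polyhedron attains its infimum there, whether or not it is convex. Thus Problem \ref{qp} has a solution if $V>-\infty$. The converse is obvious.

(iii) The perturbed game has the same set $\A$, and its constant $\kappa_2$ equals $\varepsilon$. Its value $V_\varepsilon=\inf_\A(J_2+\varepsilon\|u_2\|^2)$ is finite and decreases to $V$ as $\varepsilon\downarrow0$. So (ii) provides feedback equilibria. If $(\hat u_1,\hat u_2)$ is an equilibrium of the original game, then
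\[
V+\varepsilon\|u_2^\varepsilon\|^2\le V_\varepsilon\le V+\varepsilon\|\hat u_2\|^2,
\]
and hence
\begin{equation}\label{tikh}
\|u_2^\varepsilon\|\le\|\hat u_2\|.
\end{equation}
In this case $u_1^\varepsilon$ is also bounded, by Proposition \ref{pieces}.

Conversely, let $u_2^\varepsilon$ be bounded along a sequence $\varepsilon\to0$. By Proposition \ref{pieces}, a subsequence of the pairs converges weakly to some $(u_1,u_2)\in\A$. Write $\Rs(u,\mu)=\Rs(u,0)+U\mu$, where $U:\R^l\to H$ is linear. By Theorem \ref{follower}, the bounded sequence $u_1^\varepsilon-\Rs(u_2^\varepsilon,0)$ lies in the range of $U$. So $u_1^\varepsilon=\Rs(u_2^\varepsilon,\nu^\varepsilon)$ for some bounded sequence $\nu^\varepsilon\in\R^l$.

Along a further subsequence $\nu^\varepsilon\to\nu$, and then $u_1=\Rs(u_2,\nu)$. Since $M\ge0$, formula \eqref{operator} gives
\[
J_2(u_1,u_2)=\hat J(u_2,\nu)\le\liminf\hat J(u_2^\varepsilon,\nu^\varepsilon)\le\lim V_\varepsilon=V.
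\]
Thus $(u_1,u_2)$ is an equilibrium. Inequality \eqref{tikh} with $\hat u_2=u_2$ shows that $u_2^\varepsilon\to u_2$ strongly. Then $u_1^\varepsilon\to u_1$ strongly by continuity of $\Rs$. Applied to an arbitrary equilibrium, \eqref{tikh} shows that $\|u_2\|$ is minimal.
\end{proof}

We now return to the model of \cite{GHLK} and answer the two questions left open there.

\begin{cor}\label{cor:free}
Assume $(\mathbf{H1})$, $\N_1=\emptyset$ and $\A\ne\emptyset$.
\begin{itemize}
\item[\rm(a)] Strong duality holds in $[-\infty,\infty)$:
\[
V=\max_{\lambda\in\Lambda_2}\ \inf_{u\in H}\big[\hat J(u,0)+2\ip{\lambda}{\hat\rho(u,0)-a}\big].
\]
\item[\rm(b)] Under $(\mathbf{H2})$, there is exactly one equilibrium. The KKT system
\[
\lambda\in\Lambda_2,\qquad d_1-S_0\lambda\in\K_2,\qquad\ip{\lambda}{d_1-S_0\lambda-a}=0
\]
is solvable, and every solution generates this equilibrium through \eqref{feedback} with $\theta=(\lambda,0)$.
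\item[\rm(c)] Under $(\mathbf{H2})$, the matrix $S_0$ is positive semidefinite. It is positive definite if and only if the $l$ components of $L$ are linearly independent functionals on $H$.
\end{itemize}
\end{cor}

\begin{proof}
For each $\lambda\in\Lambda_2$ the infimum in (a) is at most $V$, which settles the case $V=-\infty$. If $V$ is finite, then $\kappa_2\ge0$ by Theorem \ref{main}(i). So $\hat J(\cdot,0)$ is convex, and Lemma \ref{mult} gives (a).

Under $(\mathbf{H2})$, the leader minimizes a continuous strongly convex function on a nonempty closed convex set, so there is exactly one minimizer. The assertions about the KKT system follow from Lemmas \ref{mult} and \ref{verify} and Proposition \ref{reduce}(a). Part (c) follows from $S_0=LM^{-1}L^*$.
\end{proof}

With a constrained follower, finiteness of $V$ is automatic when the leader's weights are definite in the following sense.

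\medskip\noindent$(\mathbf{H2}^+)$\quad$D_2\ge0$, $G_2\ge0$, and $E_2\ge\epsilon_0I_m$ for a constant $\epsilon_0>0$.

\begin{cor}\label{cor:count}
Assume $(\mathbf{H1})$, $(\mathbf{H2}^+)$ and $\A\ne\emptyset$. Then the number of equilibria is at least $1$ and at most $2^k$.
\end{cor}

\begin{proof}
Here $\kappa_2\ge\epsilon_0$ and $V\ge0$, so Theorem \ref{main}(ii) gives existence. Distinct equilibria have distinct components $u_2$, because the best response is unique. If two of them lay in the same convex set of Proposition \ref{pieces}, their midpoint would be admissible with cost below $V$.
\end{proof}

Example \ref{ex:main} attains the upper bound for every $k$.

Finally, we let $\N_1$ and $\N_2$ be arbitrary index sets. All constraints are now inequalities $\rho_i\le a_i$ of the form \eqref{riesz}; an equality for the leader counts as two inequalities. Only the follower's family is restricted.

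\medskip\noindent$(\mathbf C)$\quad The set $\{(f_i,g_i,e_i):i\in\N_1\}$ is relatively compact in $H\times H\times\R$, and there is $w\in H$ such that $\ip{f_i}{w}\le-1$ for all $i\in\N_1$.\medskip

Rescale the leader's constraints so that $\|f_i\|\le1$. Since $H$ is separable, there are indices $i_1,i_2,\ldots$ whose triples are dense among the leader's triples. The \emph{$N$th finite game} keeps the follower's constraints from a finite $N^{-4}$-net of his triples. It keeps the leader's constraints $i_1,\dots,i_N$, if she has any, and relaxes them to $\rho_i\le a_i+1/N$. Denote its value by $V_N$.

\begin{thm}\label{infinite}
Assume $(\mathbf{H1})$, $(\mathbf{H2}^+)$, $(\mathbf C)$ and $\A\ne\emptyset$. Then the game has an equilibrium. For large $N$ the $N$th finite game has feedback equilibria $(u_1^N,u_2^N)$, and $V_N\to V$. Every such sequence of equilibria has a subsequence which converges strongly to an equilibrium of the original game.
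\end{thm}

\begin{proof}
Let $u\in H$ and $\sigma=1+\|u\|$. The constants below do not depend on $u$ or $N$. By $(\mathbf C)$, the control $K\sigma w$ satisfies all the follower's constraints if $K$ is large. So there are unique best responses $\Pi(u)$ in the original game and $\Pi_N(u)$ in the $N$th game. As in \eqref{growth}, their norms are at most $K\sigma$.

By the choice of the net, $\Pi_N(u)$ violates each of the follower's constraints by at most $KN^{-4}\sigma$. Hence $\Pi_N(u)+KN^{-4}\sigma w$ satisfies all of them. Also, $\Pi(u)$ is feasible for the follower in the $N$th game. Strong convexity and the optimality of both responses give
\[
\kappa_1\|\Pi(u)-\Pi_N(u)\|^2\le J_1(\Pi(u),u)-J_1(\Pi_N(u),u)\le KN^{-4}\sigma^2.
\]
Thus
\begin{equation}\label{uniform}
\|\Pi(u)-\Pi_N(u)\|\le KN^{-2}(1+\|u\|).
\end{equation}
By Proposition \ref{pieces}, each $\Pi_N$ is bounded on bounded sets and has a weakly closed graph. It is therefore weakly sequentially continuous. By \eqref{uniform}, so is $\Pi$.

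If $(\Pi(u),u)\in\A$, then \eqref{uniform} shows that $(\Pi_N(u),u)$ is admissible in the $N$th game for large $N$. Consequently $\limsup V_N\le V$. For large $N$ the finite games have equilibria by Corollary \ref{cor:count}, and these have feedback form by Theorem \ref{main}(ii).

Since $\epsilon_0\|u_2^N\|^2\le V_N$, every subsequence has a further subsequence along which $u_2^N$ converges weakly to some $u_2$. Along it, $u_1^N=\Pi_N(u_2^N)$ converges weakly to $u_1=\Pi(u_2)$. Each of the constraints $i_1,i_2,\ldots$ passes to the limit, so $(u_1,u_2)\in\A$ by density. Expanding $J_2$ at $(u_1,u_2)$ and using $(\mathbf{H2}^+)$, we obtain
\[
V_N\ge J_2(u_1,u_2)+\epsilon_0\|u_2^N-u_2\|^2+o(1).
\]
As $J_2(u_1,u_2)\ge V\ge\limsup V_N$, the limit pair is an equilibrium, $u_2^N\to u_2$ strongly, and $V_N\to V$ along this subsequence. The first subsequence was arbitrary, so the whole sequence $V_N$ converges to $V$.

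It remains to prove strong convergence of $u_1^N$. The control $u_1+K\|u_2^N-u_2\|w$ satisfies all the follower's constraints for $u_2^N$. Hence $\limsup J_1(u_1^N,u_2^N)\le J_1(u_1,u_2)$. On the other hand, expanding $J_1$ at $(u_1,u_2)$ gives
\[
J_1(u_1^N,u_2^N)\ge J_1(u_1,u_2)+\kappa_1\|u_1^N-u_1\|^2+o(1).
\]
Therefore $u_1^N\to u_1$ strongly along the subsequence.
\end{proof}

\begin{remark}
Every closed convex subset of $H\times H$ is an intersection of closed half-spaces. The leader may thus have pointwise closed convex constraints on $(X,u_1,u_2)$, or convex quadratic constraints as in \cite[Example 1.1]{GHLK}. For the latter, Theorem \ref{infinite} shows under its hypotheses that an approximation of the kind proposed there also approximates the equilibria.

For the follower, $(\mathbf C)$ covers running constraints $\E\ip{z}{X(t)}\le a(t)$, $t\in[t_0,T]$, with $z\in\R^n$ and $a$ continuous. It is enough that adding some fixed $w$ to $u_1$ lowers all the left-hand sides by at least $1$. Compactness holds because $t\mapsto\E X(t)$ is H\"older continuous, uniformly over bounded sets of controls.
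\end{remark}

\section{Examples}

We first apply Theorem \ref{main} to a concrete game, and then show that the alternatives and conditions in our theorems are needed. In all examples $[s,T]=[0,1]$ and $J_1=\|u_1\|^2$, so $(\mathbf{H1})$ holds and $\phi_1=0$.

\begin{example}
Consider Example \ref{ex:main} with $k=1$ and no constraint on the leader. Here $B_1=2$, $B_2=-1$, $\beta=-1$, $\gamma=1$ and $\alpha=\delta=0$. Equations \eqref{sre2} and \eqref{Psi} give
\[
\phi_2=\frac1{2-t}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
\Psi=\frac{1-t}{2-t}\begin{bmatrix}1&2\\0&0\end{bmatrix},\qquad
\Gamma(0)=\begin{bmatrix}-1/2&0\\0&2\end{bmatrix}.
\]
Problem \ref{qp} becomes
\[
\text{minimize}\quad2+\tfrac12\lambda^2+2\mu^2-4\mu\quad\text{subject to}\quad\mu\ge0,\quad\lambda\ge-2,\quad\mu(\lambda+2)=0.
\]
Its solutions are $(0,0)$ and $(-2,1)$, both with value $2$. They generate the two equilibria $(u_1,u_2)\equiv(0,-1)$ and $(u_1,u_2)\equiv(1,1)$.

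For general $k$, give the leader the constraint $\sum_ic_iv_i=0$, where the $c_i$ are positive integers. Then $V=2k$ if and only if the $c_i$ can be split into two groups with equal sums. This is the NP-complete partition problem \cite{Karp}. So deciding the value is NP-hard, as it is for static bilevel programs \cite{Jer}.
\end{example}

In the remaining examples $n=m=1$.

\begin{example}\label{ex:sign}
Let $dX=u_2dt$, $X(0)=0$ and $J_2=\|u_2\|^2-c\,\E X(1)^2$ with $c\ge1$. Then $\kappa_2=1-c$. The follower is unconstrained.

First let $c>1$, and give the leader the constraint $\E X(1)=0$. On deterministic admissible strategies her cost is $\|u_2\|^2$. Nevertheless $V=-\infty$, by Theorem \ref{main}(i).

Next let $c=1$, so that $J_2\ge0$, and use the constraint $\E[W(1)X(1)]=1$ instead. For $0<h<1/2$ take
\[
f(r)=\frac{\mathbf 1_{[h,1/2]}(r)}{r\log(1/(2h))},\qquad u_2(t)=\int_0^t\frac{f(r)}{1-r}\,dW(r).
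\]
Then $X(1)=\int_0^1f\,dW$, so the constraint holds, and
\[
J_2=\int_0^1\frac{rf(r)^2}{1-r}\,dr\le\frac2{\log(1/(2h))}.
\]
Hence $V=0$. If $J_2=0$, equality in the Cauchy--Schwarz inequality makes $u_2$ constant in time. It is then $\F_0$-measurable, hence deterministic, and it violates the constraint. So a finite value does not imply existence when $\kappa_2=0$.
\end{example}

\begin{example}
Let $dX=u_1dt$, $X(0)=0$ and $J_2=\|u_2\|^2-2\E X(1)^2$, so that $\kappa_2=1$. Give the follower the constraint $\E\int_0^1(u_2-u_1)dt\le0$. For a constant $v>0$, his response to $u_2\equiv v$ is $u_1\equiv v$, and $J_2=-v^2$. Thus the condition $V>-\infty$ in Theorem \ref{main}(ii) is not automatic.
\end{example}

\begin{example}
Let $dX=u_1dt$, $X(0)=-1$ and $J_2=\|u_2\|^2+\E X(1)^2$. Choose an orthonormal sequence $(\chi_i)$ in $H$, and give the follower the constraints
\[
(1-1/i)\ip{\chi_i}{u_2}-\E\int_0^1u_1dt\le0,\qquad i=1,2,\ldots
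\]
All hypotheses of Theorem \ref{infinite} hold, with $w\equiv1$, except relative compactness. The best response is the constant $b=\sup_i(1-1/i)\ip{\chi_i}{u_2}\ge0$. The supremum is attained because $\ip{\chi_i}{u_2}\to0$, so $b<\|u_2\|$ whenever $u_2\ne0$. For such $u_2$,
\[
J_2=\|u_2\|^2+(1-b)^2>b^2+(1-b)^2\ge\tfrac12,
\]
while $J_2=1$ for $u_2=0$. The choices $u_2=\chi_i/2$ give costs tending to $1/2$. So $V=1/2$, and there is no equilibrium.
\end{example}

\section{Conclusions}

For a uniformly convex follower and a nonempty admissible set, we have characterized the existence of Stackelberg equilibria under finitely many affine constraints on both players. When $\kappa_2>0$, all equilibria are obtained from two SREs, one linear BSDE and a program in $2l$ variables. With an unconstrained follower, this gives uniqueness and an exact criterion for the positive definiteness of $S_0$. Under $(\mathbf{H2}^+)$ and $(\mathbf C)$, existence extends to infinite families of constraints.

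Two cases are not covered. One is $\kappa_1=0$, where the best response may fail to exist or to be unique. The other is a controlled diffusion, for which the SREs become nonlinear in their martingale parts and the proof of Proposition \ref{riccati} does not apply.

\end{document}
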